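# Compact Feature Maps for Every Degree and Every Set in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The compact random feature maps of Hamid, Xiao, Gittens and DeCoste approximate the degree-$r$ polynomial kernel by projecting up to $D$ dimensions and then down to $E$. Their error on $n$ unit vectors is of order $(2\log n)^{r+1}/\sqrt D+\sqrt{\log n/E}$. We give an up/down projection that removes the first term and replaces $\sqrt{\log n}$ in the second by the Gaussian width of the data in kernel space. The map is data-oblivious, the bound holds for finite and infinite sets, and a point of $\mathbb R^d$ is mapped in $(d+E)\log^{O(1)}(d+E)$ arithmetic operations, whatever the degree. In particular, error $\varepsilon$ is attained with $O(\varepsilon^{-2}\log n)$ features on $n$ points, and with $O(\varepsilon^{-2}d\log(r+1))$ features on the whole sphere.

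## 1 Introduction

A random feature map replaces a kernel by an inner product of short vectors, so that linear methods can learn non-linear functions. Its usefulness depends on its accuracy, its output dimension, and the cost of evaluating it. We study the kernel $\langle x,y\rangle^r$ on the unit sphere $S^{d-1}$, for integers $r\ge1$. The kernel $(\langle x,y\rangle+q)^r$ with $q\ge0$ reduces to this case by appending the coordinate $\sqrt q$ and factoring out the norms.

Hamid et al. [1] introduced CRAFTMaps, which compute $D$ random product features and compress them to $E$ dimensions by a Johnson–Lindenstrauss map. Their main result, Theorem 3.3, bounds the error on $n$ unit vectors, with high probability, by a constant times

$$\frac{2^{r+1}(\log n)^{r+1}}{\sqrt D}+\sqrt{\frac{\log n}{E}}.\tag{1}$$

To make the second term dominate, one must take $D\gtrsim 4^r(\log n)^{2r+1}E$. The output is then compact, but expensive to compute.

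The natural benchmark is a dense Gaussian projection of the exact feature vector $x^{\otimes r}$. It costs $Ed^r$ operations, and its error on a set $X$ is governed by the Gaussian width [2]

$$w_r(X)=\mathbb E\sup_{x\in X}|\langle g,x^{\otimes r}\rangle|,\qquad g\sim N(0,I_{d^r}).$$

We attain this benchmark in near-linear time. Theorem 3.8 gives a random map $\Phi:S^{d-1}\to\mathbb R^E$, depending only on $d,r,E$, such that for every $X\subset S^{d-1}$ and $k\ge1$, with probability at least $1-e^{-k}$,

$$\sup_{x,y\in X}\big|\langle\Phi(x),\Phi(y)\rangle-\langle x,y\rangle^r\big|\le C\,\frac{w_r(X)+\sqrt k}{\sqrt E}.\tag{2}$$

The constant $C$ is absolute. The evaluation cost $(d+E)\log^{O(1)}(d+E)$ hides no dependence on $r$, $X$ or $k$.

The absence of factors $\log n$ in the cost matters. Since $E$ is itself of order $\varepsilon^{-2}\log n$, an overhead polylogarithmic in $n$ is polynomial in $E$ at fixed accuracy.

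## 2 Related Work

Product features are due to Kar and Karnick [3], and TensorSketch to Pham and Pagh [4]. Both have worst-case variance exponential in $r$. Complex-valued versions reduce the base of the exponential [5].

The closest earlier work is that of Ahle et al. [6]. They arrange degree-two sketches in a tree with $O(r)$ nodes and obtain width $r\varepsilon^{-2}\operatorname{polylog}(nd/\varepsilon)$ for inner products. Song et al. [7] use repeated squaring, with width quadratic in $r$. We borrow the recursive structure from these papers. They also prove subspace embeddings, which we do not.

Zhang and Kileel [8, §3.1] point out that the extra powers of $\log(1/\delta)$ in the known bounds for tree sketches, at failure probability $\delta$, obstruct near-optimal guarantees on infinite sets. Their remedy takes a median of sketches, so the estimate is no longer an inner product of features. Trimming of tensor measurements, a relative of our clipping step, is used for tensor recovery in [9].

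For the Gaussian kernel, Cherapanamjeri and Nelson [10] prove uniform bounds for Hadamard features on bounded domains. Mahabadi, Silwal and Wagner [11] obtain time $O((d+E)\log d)$ with $E=O(\varepsilon^{-2}\log(1/\delta)\log(d/\delta))$ for a fixed pair. Our Lemma 3.7 removes the factor $\log(d/\delta)$, at the price of further logarithms of $d+E$ in the time. Its trigonometric embedding follows an idea of Bartal, Recht and Schulman [12], which Wagner [13] made fast.

Our linear tools are assembled from ideas in fast dimension reduction: Hadamard flattening in $\ell_\infty$ and $\ell_4$ [14, 15], products of randomized Hadamard matrices [16], and restricted isometries with random signs [17, 18]. The new ingredient is a non-linear multiplication step whose errors can be chained, together with the analysis of its iteration. We know of no earlier near-linear-time map that attains even the second term of (1) for all $n$ and $r$.

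## 3 Clipped Random Feature Maps

We first collect the tools and explain why product features must be modified. We then describe the map, prove its error bound, and count its cost.

### 3.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\odot$ for the entrywise product. All constants, including those in $\lesssim$ and $O(\cdot)$, are absolute. An event holds *with confidence $k$* if it fails with probability $O(e^{-k})$. We always take $k\ge1$.

Given $d$ and $E$, let $D$ be the least power of two that exceeds a sufficiently large constant and satisfies $D\ge(d+E)\log^{13}D$. Set

$$\ell=\log D,\qquad \tau=8\sqrt{\ell/D},\qquad \kappa=D/\ell^{10}.$$

Inputs are padded with zeros to lie in $\mathbb R^D$. Let $H$ be the symmetric orthogonal Walsh–Hadamard matrix of order $D$. We use four published facts, in which $\sigma$ is uniform on $\{\pm1\}^D$.

**(F1) Convex concentration** [19]. If $F:\mathbb R^D\to\mathbb R$ is convex and $\Lambda$-Lipschitz, then $|F(\sigma)-\mu|\lesssim\Lambda\sqrt k$ with confidence $k$. Here $\mu$ may be a median, the mean, or, for $F\ge0$, the root mean square.

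**(F2) Random permutations** [20]. If $|a_{ij}|\le b$ and $\pi$ is a uniform permutation of $[D]$, then $|\sum_i a_{i\pi(i)}-D^{-1}\sum_{i,j}a_{ij}|\lesssim b\sqrt{Dk}$ with confidence $k$.

**(F3) The Rudelson–Vershynin lemma** [21]. For $1\le s\le D$, the maximum of $|\sum_i\sigma_i(Hu)_i^2|$ over $s$-sparse unit vectors $u$ has expectation $O(\ell^2\sqrt{s/D})$.

**(F4) Majorizing measures** [22]. A bounded nonempty subset $A$ of a Euclidean space has nonempty subsets $A_j$, $j\ge0$, with $|A_j|\le2^{2^j}$ and $\sup_{a\in A}\sum_j2^{j/2}\operatorname{dist}(a,A_j)\lesssim\mathbb E\sup_{a\in A}\langle g,a\rangle$.

**A fast rotation.** The maximum in (F3) is convex and $\sqrt{s/D}$-Lipschitz in $\sigma$. Apply (F1) with $k=\ell^2$ for each $s$, and apply Hoeffding's inequality to each entry of $W=H\operatorname{diag}(\sigma)H$. Except with probability $O(D^2e^{-\ell^2})$, this symmetric orthogonal matrix satisfies

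$$|W_{ij}|\lesssim\ell/\sqrt D,\qquad \|W_{I,I'}\|_{\rm op}\lesssim\ell^2\sqrt{s/D}\quad\text{whenever }|I|,|I'|\le s.\tag{3}$$

For the second bound we pass to the principal submatrix on $I\cup I'$. Fix one such $W$. A *fast rotation* is the random orthogonal matrix

$$R=\Pi H\operatorname{diag}(\sigma')\,W\operatorname{diag}(\sigma),$$

where $\sigma,\sigma'$ are fresh independent sign vectors and $\Pi$ is an independent uniform permutation matrix.

**Flat vectors.** For a unit vector $z$, write $z=z^{\le}+z^{>}$, where $z^>$ keeps the *large* coordinates, those with $|z_i|>\tau$. Call $z$ *$\alpha$-flat* if

$$|z^>|\le\alpha\qquad\text{and}\qquad\|z^\le\|_4^4\le2000/D.$$

Such a vector has at most $\alpha^2/\tau^2$ large coordinates, and

$$|z_I|\le\alpha+\tau\sqrt{|I|}\quad\text{for every }I\subset[D].\tag{4}$$

For other nonzero vectors, "flat" and "large" refer to $z/|z|$. The zero vector is flat and has no large coordinates.

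**Complexity.** Let $\rho_r(x,x')=\min(1,\sqrt r\,|x-x'|)$. For $\gamma\ge1$, a set $Y$ has *$r$-complexity at most $\gamma$* if there are nonempty $T_j\subset Y$ with $|T_j|\le2\cdot2^{2^j}$ and

$$\sum_{j\ge0}2^{j/2}\rho_r(y,T_j)\le\gamma\quad\text{for all }y\in Y.\tag{5}$$

### 3.2 Limitations of Product Features

The features behind (1) have the form $D^{-1/2}\prod_{j\le r}\langle\omega_j,x\rangle$ with Gaussian $\omega_j$. For $k\ge r$, all $r$ factors exceed $\sqrt{k/r}$ with probability $e^{-O(k)}$. One feature then contributes at least $(k/r)^r/D$ to the estimate of $\langle x,x\rangle^r$. A high power of $\log n$ is therefore inherent in these features; see also [6, Appendix A]. We avoid it by rotating and clipping before each multiplication.

Repeated squaring has a second problem: an early error in the norm doubles at every later step. We therefore normalize after each multiplication. We will show that the remaining errors are proportional to the squared distance between the two points, and that they stop being amplified once the points have moved far apart.

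### 3.3 Clipped Up/Down Projections

Let $\operatorname{clip}$ project each coordinate onto $[-\tau,\tau]$, and let $N(z)=z/\max(|z|,1/2)$. With independent fast rotations $R,R'$, define

$$M(u,v)=N\big(\sqrt D\,\operatorname{clip}(Ru)\odot\operatorname{clip}(R'v)\big).$$

> **Algorithm 1: the map $\Psi$, for degree $r\le D^2$.**
>
> 1. From the binary expansion of $r$, form $1=a_0<\dots<a_L=r$ with $L\le2\log_2r$, where each step either doubles the degree or adds one.
> 2. **Up project.** Set $u_0=x$. Let $u_j=M_j(u_{j-1},u_{j-1})$ at a doubling step and $u_j=M_j(u_{j-1},x)$ at an adding step. The $M_j$ are independent copies of $M$. Put $U(x)=u_L$.
> 3. **Down project.** Let $V$ consist of the first $E$ columns of a fresh fast rotation. With fresh $\sigma$ and $R$, set $Q=\sqrt{D/E}\,V^{\mathsf T}\operatorname{diag}(\sigma)R$. Return $\Psi(x)=QU(x)$.

For large degrees we pass through the Gaussian kernel.

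> **Algorithm 2: the map $\Phi$, for any degree.**
>
> 1. If $r\le E$, set $\Phi_0=\Psi$ and go to step 5.
> 2. Draw a fast rotation $R$ and independent $c_1,\dots,c_D$ uniform on $[0,1]$. Define the linear isometry $Ax=\big(c_i(Rx)_i,\ \sqrt{1-c_i^2}\,(Rx)_i\big)_{i\le D}\in\mathbb R^{2D}$.
> 3. With sine and cosine acting entrywise, define the unit vector
> $$S(x)=\Big(\tfrac1{\sqrt2},\ \tfrac1{2\sqrt D}\cos\tfrac{2Ax}{\sqrt D},\ \tfrac1{2\sqrt D}\sin\tfrac{2Ax}{\sqrt D}\Big)\in\mathbb R^{4D+1}.$$
> 4. Let $\Psi'$ be an independent map from Algorithm 1 with input dimension $4D+1$, output dimension $E$ and degree $m=D^2$. It has its own internal dimension $D'>D$. Put $\Gamma=\Psi'\circ S$ and
> $$\Phi_0(x)=\big(\Gamma(\sqrt r\,x)+(-1)^r\,\Gamma(-\sqrt r\,x)\big)/\sqrt2.$$
> 5. Return $\Phi(x)$, the projection of $\Phi_0(x)$ onto the ball of radius $2$.

### 3.4 Error Bounds

We analyze in turn one rotation, one multiplication, the up-projection and the down-projection. Chaining then takes us from three points to arbitrary sets. Define the convex set

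$$B=\{z:\|z\|_\infty\le\tau/4,\ \|z\|_4^4\le12/D\}.$$

**Lemma 3.1.** *(a) For a unit vector $v$ and $k\le2\kappa$, we have $\operatorname{dist}(Rv,B)\lesssim\ell^2\sqrt{k/D}$ with confidence $k$.*

*(b) A unit vector within distance $\beta\le1/\ell$ of $2B$ is $2\beta$-flat.*

*In particular, $Rv$ is $O(\ell^2\sqrt{k/D})$-flat with confidence $k$. This event does not depend on $\Pi$.*

**Proof.** (a) Round $k$ up to an integer, and let $\|z\|_{(k)}$ be the Euclidean norm of the $k$ coordinates of $z$ of largest magnitude. Write $v=v_1+v_2$, where $v_1$ keeps the $k$ largest coordinates, so that $\|v_2\|_\infty\le k^{-1/2}$. By (3), $\|W(\sigma\odot v_1)\|_{(k)}\lesssim\ell^2\sqrt{k/D}$.

If $u$ is a $k$-sparse unit vector, then (3) gives $\|Wu\|_{(k)}\lesssim\ell^2\sqrt{k/D}$. The remaining coordinates of $Wu$ are therefore $O(\ell^2/\sqrt D)$. Treating the two groups separately gives $|v_2\odot Wu|\lesssim\ell^2/\sqrt D$. Hence the convex function

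$$\sigma\mapsto\|W(\sigma\odot v_2)\|_{(k)}=\sup_u\langle\sigma,v_2\odot Wu\rangle$$

is $O(\ell^2/\sqrt D)$-Lipschitz. Each coordinate of $W(\sigma\odot v_2)$ is subgaussian with parameter $O(\ell/\sqrt D)$, so this function has mean $O(\ell^{3/2}\sqrt{k/D})$. By (F1), $\|W(\sigma\odot v)\|_{(k)}\lesssim\ell^2\sqrt{k/D}$ with confidence $k$. On this event,

$$W(\sigma\odot v)=y_1+y_2,\qquad |y_1|\lesssim\ell^2\sqrt{k/D},\quad\|y_2\|_\infty\lesssim\ell^2/\sqrt D,\quad|y_2|\le1.$$

Each coordinate of $H(\sigma'\odot y_2)$ has fourth moment at most $3/D^2$, and exceeds $\tau/4$ in magnitude with probability at most $2/D^2$. So this vector lies in $B$ with probability at least $3/4-2/D>1/2$. Its distance to $B$ is thus a convex, $\|y_2\|_\infty$-Lipschitz function of $\sigma'$ with median zero. Apply (F1), add $|y_1|$, and note that $\Pi B=B$.

(b) Write $z=f+s$ with $f\in2B$ and $|s|\le\beta$. Since $\|f\|_\infty\le\tau/2$, the large coordinates satisfy $|z_i|\le2|s_i|$, and the others satisfy $|s_i|\le3\tau/2$. Hence $|z^>|\le2\beta$ and $\|z^\le\|_4^4\le8(192/D+\frac94\tau^2\beta^2)\le2000/D$. $\square$

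**Lemma 3.2.** *Let $u_p,v_p$, for $p=1,2,3$, be unit vectors. Put $w_p=M(u_p,v_p)$ and*

$$\Delta_{pq}=|u_p-u_q|+|v_p-v_q|,\qquad\xi_{pq}=\langle w_p,w_q\rangle-\langle u_p,u_q\rangle\langle v_p,v_q\rangle.$$

*Let $k\le2\kappa$ and $\eta=\ell^{5/2}\sqrt{k/D}$. With confidence $k$, the $w_p$ are unit vectors and*

$$|\xi_{pq}|\lesssim\eta\Delta_{pq}^2,\qquad|\xi_{13}-\xi_{23}|\lesssim\eta\Delta_{12}(\Delta_{13}+\Delta_{23}).$$

**Proof.** Put $a_p=Ru_p$, $b_p=R'v_p$, and

$$P_p=a_p\otimes b_p,\qquad z_p=\sqrt D\,\operatorname{clip}(a_p)\odot\operatorname{clip}(b_p).$$

For any triple $f=(f_1,f_2,f_3)$, consider the six expressions $f_p$ and $f_p-f_q$ with $p<q$. Denote them by $f_\nu$, and give them weights $\omega_\nu=1$ and $\omega_\nu=\Delta_{pq}$, respectively. The identity

$$P_p-P_q=(a_p-a_q)\otimes b_p+a_q\otimes(b_p-b_q)\tag{6}$$

shows that $|P_\nu|\le\omega_\nu$.

*Removing the large coordinates.* By Lemma 3.1, we may assume that all twelve vectors $a_\nu,b_\nu$ are $\alpha$-flat, with $\alpha=C\ell^2\sqrt{k/D}$. Let $I$ collect the large coordinates of the $a_\nu$, and $I'$ those of the $b_\nu$. Then $|I\cup I'|\le12\alpha^2/\tau^2$. By (4), the restriction of any of the twelve vectors to $I\cup I'$ has at most $5\alpha$ times its norm.

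Obtain $\tilde a_p$ from $a_p$ by zeroing $I$, and $\tilde b_p$ from $b_p$ by zeroing $I'$. Put $\tilde P_p=\tilde a_p\otimes\tilde b_p$ and $\tilde z_p=\sqrt D\,\tilde a_p\odot\tilde b_p$. From (6) and its analogue for $\tilde P$,

$$|P_\nu-\tilde P_\nu|\lesssim\alpha\omega_\nu,\qquad\|\tilde P_\nu\|_\infty\le\tau^2\omega_\nu.\tag{7}$$

The vector $\tilde z_p$ equals $z_p$ off $I\cup I'$ and vanishes on it. Clipping is a contraction, so in each coordinate $i$,

$$|z_{p,i}|\le\sqrt D\tau|a_{p,i}|,\qquad|z_{p,i}-z_{q,i}|\le\sqrt D\tau\big(|a_{p,i}-a_{q,i}|+|b_{p,i}-b_{q,i}|\big).$$

It follows that

$$|z_\nu-\tilde z_\nu|\lesssim\sqrt D\tau\alpha\,\omega_\nu\lesssim\eta\omega_\nu.\tag{8}$$

*Using the permutation.* View $\tilde P_\nu$ as a matrix, so that $\tilde z_\nu$ is $\sqrt D$ times its diagonal. Condition on everything except the permutation in $R'$. That permutation reorders the columns of all six matrices in the same uniformly random way. By (F2) and (7), with confidence $k$, for all $\nu,\nu'$,

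$$|\langle\tilde z_\nu,\tilde z_{\nu'}\rangle-\langle\tilde P_\nu,\tilde P_{\nu'}\rangle|\lesssim D\tau^4\sqrt{Dk}\,\omega_\nu\omega_{\nu'}\lesssim\eta\,\omega_\nu\omega_{\nu'}.$$

Since $\eta\lesssim\ell^{-5/2}$, this gives $|\tilde z_\nu|\lesssim\omega_\nu$. Combining it with (7) and (8),

$$|\langle z_\nu,z_{\nu'}\rangle-\langle P_\nu,P_{\nu'}\rangle|\lesssim\eta\,\omega_\nu\omega_{\nu'}.\tag{9}$$

*Normalizing.* By (9), $|z_p|=1+O(\eta)$, so $w_p=z_p/|z_p|$. The $P_p$ are unit vectors, so (9) also gives

$$|z_p|^2-|z_q|^2=\langle z_p-z_q,z_p+z_q\rangle=O(\eta\Delta_{pq}).$$

Therefore

$$(w_p-w_q)-(z_p-z_q)=(z_p-z_q)\Big(\frac1{|z_p|}-1\Big)+z_q\Big(\frac1{|z_p|}-\frac1{|z_q|}\Big)$$

has norm $O(\eta\Delta_{pq})$. Thus (9) holds with $w$ in place of $z$. Any three unit vectors satisfy

$$2\langle f_p,f_q\rangle=2-|f_p-f_q|^2,\qquad2\langle f_1-f_2,f_3\rangle=\langle f_1-f_2,(f_3-f_1)+(f_3-f_2)\rangle.$$

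Apply these identities to $w$ and to $P$, and subtract. $\square$

**Lemma 3.3.** *Let $r\le D^2$, $k\le\kappa$, and $e(x,y)=\langle U(x),U(y)\rangle-\langle x,y\rangle^r$. For unit vectors $x,x',y$, with confidence $k$, their images under $U$ are unit vectors and*

$$|U(x)-U(x')|\lesssim\rho_r(x,x'),\qquad|e(x,y)|\lesssim\ell^5\sqrt{k/D},$$

$$|e(x,y)-e(x',y)|\lesssim\ell^5\sqrt{k/D}\;\rho_r(x,x').$$

**Proof.** There are $L\lesssim\ell$ steps. At each step, condition on the earlier ones and apply Lemma 3.2, with parameter $k+\log\ell$, to all triples from $\{\pm x,\pm x',\pm y\}$. All these applications succeed with confidence $k$. The corresponding $\eta$ satisfies

$$\ell^2\eta\lesssim\min\big(\ell^{-1/2},\ \ell^5\sqrt{k/D}\big).\tag{10}$$

The rest of the proof is deterministic. Since $M$ is odd in each argument, $u_j(-y)=(-1)^{a_j}u_j(y)$. We may therefore change the sign of $y$ freely.

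*Distances.* For $s,t\le1$ we have $1-st\le(1-s)+(1-t)$. In the notation of Lemma 3.2, this gives

$$|w_p-w_q|^2\le(1+C\eta)\big(|u_p-u_q|^2+|v_p-v_q|^2\big).$$

By induction and (10), any two of our points $p,q$ satisfy

$$|u_j(p)-u_j(q)|^2\le\min\big(4,(1+C\eta)^ja_j|p-q|^2\big)\lesssim\rho_{a_j}(p,q)^2.\tag{11}$$

This proves the first bound.

*Errors.* Put $t=\langle x,y\rangle$ and $\theta=|x-y|$. We may assume $t\ge-1/2$ and $\theta>0$. Define

$$e_j=\langle u_j(x),u_j(y)\rangle-t^{a_j},\qquad h(a)=\min(a\theta^2,24).$$

Then $e_0=0$. Writing $a=a_{j-1}$, we have

$$e_j=\begin{cases}(2t^a+e_{j-1})e_{j-1}+\xi_j&\text{at a doubling step},\\ t\,e_{j-1}+\xi_j&\text{at an adding step},\end{cases}\tag{12}$$

where $|\xi_j|\le C\eta h(a_j)$ by Lemma 3.2 and (11). We claim by induction that

$$|e_j|\le Cj\eta\,h(a_j).\tag{13}$$

An adding step is immediate. For a doubling step there are two cases.

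- If $a\theta^2\le12$, then $h(2a)=2h(a)$. Also $|2t^a+e_{j-1}|\le2$, since this number is $t^a$ plus an inner product of unit vectors.
- If $a\theta^2>12$, then $|t|^a\le1/8$. Indeed, for $t\ge0$ we have $t^a\le e^{-a\theta^2/2}$, and for $-1/2\le t<0$ we have $\theta^2\le3$, hence $a>4$. The induction hypothesis and (10) now give $|2t^a+e_{j-1}|\le1$.

In both cases (13) follows. Together with (10), it proves the second bound.

*Increments.* Let $\delta=|x-x'|$. If $\sqrt r\delta\ge1$, the third bound follows from the second. So assume $0<\delta<r^{-1/2}$, and put $t'=\langle x',y\rangle$. By changing the sign of $y$ and exchanging $x,x'$, arrange that $t+t'\ge0$ and $t\le t'$. Then

$$t\ge-\delta/2\ge-1/2,\qquad|x'-y|\le\theta,\qquad|t-t'|=\tfrac12\big(\theta^2-|x'-y|^2\big)\le\delta\theta.$$

Set $G(a)=\delta\sqrt{a\,h(a)}$. We have $|t^a-t'^a|\le a\delta\theta$, and also $|t^a-t'^a|\le|x^{\otimes a}-x'^{\otimes a}|\le\sqrt a\,\delta$. Thus $|t^a-t'^a|\le G(a)$.

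Use primes for the quantities of the pair $(x',y)$, and put $f_j=e_j-e_j'$. Subtracting the two instances of (12),

$$f_j=\begin{cases}(2t^a+e_{j-1}+e'_{j-1})f_{j-1}+2e'_{j-1}(t^a-t'^a)+\xi_j-\xi'_j&\text{(doubling)},\\ t f_{j-1}+e'_{j-1}(t-t')+\xi_j-\xi'_j&\text{(adding)}.\end{cases}$$

By Lemma 3.2 and (11), $|\xi_j-\xi_j'|\lesssim\eta G(a_j)$. By (13), $|e_{j-1}|+|e'_{j-1}|\lesssim\ell\eta$.

At a doubling step with $a\theta^2\le12$, the coefficient of $f_{j-1}$ has magnitude at most $2+O(\ell\eta)$, and $G(2a)=2G(a)$. At every other step it has magnitude at most $1$. Hence

$$\frac{|f_j|}{G(a_j)}\le(1+C\ell\eta)\frac{|f_{j-1}|}{G(a_{j-1})}+C\ell\eta.$$

Since $f_0=0$ and $L\ell\eta\lesssim1$, we obtain $|f_L|\lesssim\ell^2\eta\,G(r)\lesssim\ell^2\eta\sqrt r\,\delta$. Now use (10). $\square$

We turn to the down-projection. Call $V$ *good* if every unit vector in its range is $\alpha_0$-flat, where $\alpha_0=C\ell^2\sqrt{E/D}$ for a suitable constant $C$.

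**Lemma 3.4.** *The matrix $V$ is good with confidence $E$. For a fixed good $V$, a unit vector $v$ and $k\le\kappa$, we have $\big||Qv|-1\big|\lesssim\sqrt{k/E}$ with confidence $k$.*

**Proof.** Apply Lemma 3.1(a), with parameter $3E$, to a $1/2$-net of $S^{E-1}$ of size at most $5^E$. The unit ball lies in twice the convex hull of this net. By convexity, with confidence $E$, $\operatorname{dist}(Vu,2B)\lesssim\ell^2\sqrt{E/D}$ for all unit $u$. Lemma 3.1(b) gives the first claim.

For the second claim, we may assume that $z=Rv$ is $\alpha$-flat with $\alpha=C\ell^2\sqrt{k/D}$. Apply (4) to the vectors $Vu$ on the support of $z^>$. Since $\alpha_0+\alpha\lesssim\ell^{-3}$, we get

$$\sqrt{D/E}\,|V^{\mathsf T}(\sigma\odot z^>)|\le\sqrt{D/E}\,\alpha(\alpha_0+\alpha)\lesssim\sqrt{k/E}.$$

It remains to study $F(\sigma)=\sqrt{D/E}\,|V^{\mathsf T}(\sigma\odot z^\le)|$. For unit $u$,

$$|Vu\odot z^\le|\le\|(Vu)^\le\|_4\|z^\le\|_4+\tau\alpha_0\lesssim D^{-1/2}.$$

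So $F$ is convex and $O(E^{-1/2})$-Lipschitz. Moreover,

$$\mathbb E_\sigma F^2=\sum_i\lambda_i(z_i^\le)^2,\qquad\lambda_i=(D/E)|V^{\mathsf T}\mathbf e_i|^2.$$

The $\lambda_i$ have average $1$, and $\lambda_i\le(D/E)(\tau+\alpha_0)^2\lesssim\ell^4$. Apply (F2) to the permutation in $R$. With confidence $k$,

$$|\mathbb E_\sigma F^2-1|\lesssim\alpha^2+\ell^4\tau^2\sqrt{Dk}\lesssim\ell^5\sqrt{k/D}\le\sqrt{k/E}.$$

Since $|\sqrt s-1|\le|s-1|$, an application of (F1) completes the proof. $\square$

**Corollary 3.5.** *Fix a good $V$. Let $r\le D^2$, $k\le\kappa$, $b=\sqrt{k/E}$, and $\mathcal E(x,y)=\langle\Psi(x),\Psi(y)\rangle-\langle x,y\rangle^r$. For unit vectors $x,x',y$, with confidence $k$,*

$$|\Psi(x)-\Psi(x')|\lesssim(1+b)\rho_r(x,x'),\qquad|\mathcal E(x,y)|\lesssim b+b^2,$$

$$|\mathcal E(x,y)-\mathcal E(x',y)|\lesssim(b+b^2)\rho_r(x,x').$$

**Proof.** By Lemma 3.4 and polarization, fixed vectors $u,v$ satisfy $|\langle Qu,Qv\rangle-\langle u,v\rangle|\lesssim(b+b^2)|u||v|$ with confidence $k$. Condition on $U$, and apply this to all pairs among $U(x)$, $U(y)$ and $U(x)-U(x')$. Then use Lemma 3.3 and $\ell^5\sqrt{k/D}\le b$. $\square$

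**Lemma 3.6.** *Let $r\le D^2$, let $Y\subset S^{d-1}$ have $r$-complexity at most $\gamma$, and suppose $\gamma^2+k\le E$. With confidence $k$,*

$$\sup_{x,y\in Y}|\mathcal E(x,y)|\lesssim(\gamma+\sqrt k)/\sqrt E.$$

**Proof.** Since $k\le E$, we may assume that $V$ is good.

We first record a crude deterministic Lipschitz bound. The map $N$ is $2$-Lipschitz, so

$$|M(u,v)-M(u',v')|\le16\sqrt\ell\,\big(|u-u'|+|v-v'|\big).$$

Therefore $\Psi$ has Lipschitz constant at most $\sqrt D(32\sqrt\ell)^L=e^{O(\ell\log\ell)}$.

Let $j_0\le j_1<J$ be the least integers with

$$2^{j_0}\ge k,\qquad2^{j_1}\ge E,\qquad2^J\ge(d+E)\ell^2.$$

Take the sets $T_j$ from (5). Add to $T_J$ a $3e^{-\ell^2}$-net of the whole sphere, of size at most $e^{d\ell^2}$. We still have $\log|T_j|\lesssim2^j$ for all $j$. For $x\in Y$, let $x_j$ be a Euclidean nearest point in $T_j$. Then

$$\sum_{j=1}^J2^{j/2}\rho_r(x_j,x_{j-1})\le3\gamma,\qquad|\Psi(x)-\Psi(x_J)|\le1/D.\tag{14}$$

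For each $j_0\le j\le J$, apply Corollary 3.5 with parameter $C2^j$ to all triples in $T_{j-1}\cup T_j$, where $T_{-1}=\emptyset$. This is allowed because $C2^J\le(d+E)\ell^3\le\kappa$. For a large enough constant $C$, the total failure probability is $\sum_{j\ge j_0}O(e^{-2^j})=O(e^{-k})$.

For $j\le j_1$ we have $b\lesssim1$. Telescoping in one argument at a time and using (14),

$$|\mathcal E(x_{j_1},y_{j_1})|\lesssim\frac{2^{j_0/2}}{\sqrt E}+\sum_{j_0<j\le j_1}\frac{2^{j/2}}{\sqrt E}\big(\rho_r(x_j,x_{j-1})+\rho_r(y_j,y_{j-1})\big)\lesssim\frac{\sqrt k+\gamma}{\sqrt E}.$$

In particular, $|\Psi(x_{j_1})|\lesssim1$.

For $j>j_1$ we use the first bound of the corollary. With (14), it gives $|\Psi(x)-\Psi(x_{j_1})|\lesssim\gamma/\sqrt E$. Also, by (5),

$$|x^{\otimes r}-x_{j_1}^{\otimes r}|\le2\rho_r(x,x_{j_1})\le2\gamma/\sqrt E.$$

The same bounds hold for $y$. Since $\gamma\le\sqrt E$, Cauchy–Schwarz gives $|\mathcal E(x,y)-\mathcal E(x_{j_1},y_{j_1})|\lesssim\gamma/\sqrt E$. $\square$

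**Lemma 3.7.** *Let $Y\subset\mathbb R^d$ have $1$-complexity at most $\gamma$, and suppose $\gamma^2+k\le E$. With confidence $k$, the map $\Gamma$ of Algorithm 2 satisfies*

$$\sup_{x,y\in Y}\big|\langle\Gamma(x),\Gamma(y)\rangle-e^{-|x-y|^2/2}\big|\lesssim(\gamma+\sqrt k)/\sqrt E.$$

**Proof.** Put $s=|x-y|$ and

$$q=1-\langle S(x),S(y)\rangle=\frac1{4D}\sum_{i=1}^{2D}\Big(1-\cos\frac{2(A(x-y))_i}{\sqrt D}\Big)\in[0,1].$$

Recall that $A$ is an isometry and $m=D^2$. The inequalities $u^2/2-u^4/24\le1-\cos u\le u^2/2$ give

$$\frac{s^2}2\Big(1-\frac{s^2}{3D}\Big)\le mq\le\frac{s^2}2.\tag{15}$$

Thus $\sqrt m\,S$ is $1$-Lipschitz, and $S(Y)$ has $m$-complexity at most $\gamma$. Condition on $S$ and apply Lemma 3.6 to $\Psi'$. It remains to show that, with confidence $k$, all pairs in $Y$ satisfy

$$|(1-q)^m-e^{-s^2/2}|\lesssim1/D.\tag{16}$$

We use the elementary bound

$$0\le e^{-pq}-(1-q)^p\le1/p\qquad(0\le q\le1,\ p\in\mathbb N).\tag{17}$$

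If $s\le\sqrt D$, then (15) and (17) bound the left side of (16) by $1/m+s^4e^{-s^2/3}/(6D)\lesssim1/D$.

For distant pairs, let $j$ be least with $2^{j/2}>\gamma$. By (5), $T_j$ is a Euclidean $1$-net of $Y$, and $\log|T_j|\lesssim\gamma^2$. Apply Lemma 3.1 with parameter $C(\gamma^2+k)\le\kappa$. With confidence $k$, the vector $z=R(x-y)/|x-y|$ is $1/2$-flat for all distinct $x,y\in T_j$.

For such a $z$, the coordinates with $1/(2\sqrt D)\le|z_i|\le\tau$ carry squared norm at least $1/2$. By Cauchy–Schwarz and the $\ell_4$ bound, there are at least $D/8000$ of them.

Consider a pair in $T_j$ with $s\ge\sqrt D/2$. On the coordinates just found, $b_i=2s|z_i|/\sqrt D\ge1/(2\sqrt D)$. Given $R$, the variables

$$\frac{1-\cos(c_ib_i)}{\min(1,b_i^2)}$$

are independent and lie in $[0,2]$. Their means are $(1-b_i^{-1}\sin b_i)/\min(1,b_i^2)\ge1/7$. By Hoeffding's inequality, their sum is $\gtrsim D$ except with probability $e^{-cD}$. In that case $q\gtrsim1/D$, that is, $\sqrt m\,|S(x)-S(y)|\gtrsim\sqrt D$. A union bound over the net costs $e^{C\gamma^2-cD}\le e^{-k}$.

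Now take any pair in $Y$ with $s>\sqrt D$. Its nearest net points are at distance at least $\sqrt D-2\ge\sqrt D/2$. The Lipschitz property gives $\sqrt m\,|S(x)-S(y)|\ge c\sqrt D-2$, so $mq\gtrsim D$. Both terms in (16) are then at most $e^{-c'D}$. $\square$

We can now prove the main result.

**Theorem 3.8.** *For all positive integers $d,r,E$, the random map $\Phi:S^{d-1}\to\mathbb R^E$ of Algorithm 2 has the following property. For every nonempty $X\subset S^{d-1}$ and $k\ge1$, with probability at least $1-e^{-k}$,*

$$\sup_{x,y\in X}\big|\langle\Phi(x),\Phi(y)\rangle-\langle x,y\rangle^r\big|\le C\,\frac{w_r(X)+\sqrt k}{\sqrt E}.$$

*The map is evaluated in $O\big((d+E)\log^{C}(d+E)\big)$ arithmetic operations. All constants are absolute.*

**Proof.** For unit vectors with $t=\langle x,x'\rangle$,

$$|x^{\otimes r}-x'^{\otimes r}|^2\ge2\big(1-e^{-r(1-|t|)}\big)\gtrsim\min_\pm\rho_r(x,\pm x')^2.$$

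Apply (F4) to $\{x^{\otimes r}:x\in X\}$. Choose a preimage in $X$ for each point of $A_j$, and let $T_j$ consist of these preimages and their negatives. Since $w_r(X)\ge\sqrt{2/\pi}$, this shows that $Y=X\cup(-X)$ has $r$-complexity at most some $\gamma$ with $1\le\gamma\lesssim w_r(X)$.

The error of $\Phi$ never exceeds $5$, so we may assume $\gamma^2+k\le cE$ for a small constant $c$. It then suffices to prove the bound for $\Phi_0$. Indeed, that bound forces $|\Phi_0(x)|\le2$ on $X$, so that $\Phi=\Phi_0$ there.

If $r\le E$, apply Lemma 3.6. If $r>E$, apply Lemma 3.7 to $\sqrt r\,Y$, which has $1$-complexity at most $\gamma$. For $x,y\in X$ and $t=\langle x,y\rangle$, expanding the inner product gives

$$\langle\Phi_0(x),\Phi_0(y)\rangle=e^{-r(1-t)}+(-1)^re^{-r(1+t)}+O\big((\gamma+\sqrt k)/\sqrt E\big).$$

For $t\ge0$, (17) shows that the first two terms sum to $t^r$ up to an error of $1/r+e^{-r}\le2/E$. The case $t<0$ follows by parity.

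In both cases the bound holds with confidence $k$. Replacing $k$ by a constant multiple makes the failure probability at most $e^{-k}$. The cost is counted in §3.5. $\square$

The Gaussian maximal inequality gives $w_r(X)\le\sqrt{2\log(2n)}$ for $n$ points. The theorem therefore yields (1) with its first term deleted.

For infinite sets, note that $x\mapsto x^{\otimes r}$ is $\sqrt r$-Lipschitz on the sphere. Its image thus has covering number at most $(1+2\sqrt r/u)^d$ at scale $u$. For $s$-sparse vectors the bound is $\binom ds(1+2\sqrt r/u)^s$. Dudley's inequality [22] gives the last two rows of the following table.

| Set $X$ | Features sufficient for error $\varepsilon$ with probability $1-\delta$ |
|---|---|
| $n$ unit vectors | $O\big(\varepsilon^{-2}\log(2n/\delta)\big)$ |
| the sphere $S^{d-1}$ | $O\big(\varepsilon^{-2}(d\log(r+1)+\log(1/\delta))\big)$ |
| all $s$-sparse unit vectors | $O\big(\varepsilon^{-2}(s\log(edr/s)+\log(1/\delta))\big)$ |

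The guarantee on the sphere also covers inputs chosen after the map has been revealed.

### 3.5 Efficient Generation

A fast rotation uses three Hadamard transforms, three sign changes and a permutation. It and its transpose cost $O(D\log D)$ operations and need $O(D)$ words of storage. Algorithm 1 uses $2L+2=O(\log D)$ rotations, so it costs $O(D\log^2D)$. For $r>E$, Algorithm 2 costs $O(D'\log^2D')$.

With our unoptimized parameters, the power of $\log(d+E)$ is $15$ when $r\le E$ and $28$ otherwise. We count exact real arithmetic, comparisons and square roots at unit cost, and also sines and cosines when $r>E$.

The matrix $W$ is fixed once for each internal dimension and does not depend on the data. One may instead draw it at random without checking (3). This adds at most $(d+E)^{-10}$ to the failure probability in Theorem 3.8, and the whole map is then sampled in near-linear time.

## 4 Optimality of the Number of Features

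For finite sets, the rate cannot be improved at any degree in the range below, even by a map that depends on the data. Some restriction on $\varepsilon$ is needed, since data-dependent maps do better when $\varepsilon$ is near $n^{-1/2}$ [24].

**Proposition 4.1.** *There is $\varepsilon_0>0$ such that the following holds. Let $r\ge1$, $n^{-0.49}\le\varepsilon\le\varepsilon_0$ and $d\ge\varepsilon^{-2}\log n+3$. There is a set of at most $n$ points of $S^{d-1}$ on which every feature map with error at most $\varepsilon$ has dimension $E\gtrsim\varepsilon^{-2}\log n$.*

**Proof.** Let $f(n,p,\varepsilon)$ be the number of bits needed to store the inner products and squared distances of $n$ points in the unit ball of $\mathbb R^p$, to additive error $\varepsilon$. For $n^{-0.49}\le\varepsilon\le0.1$, Alon and Klartag [23, Theorem 1.1] prove

$$f(n,p,\varepsilon)\asymp\begin{cases}n\varepsilon^{-2}\log n,&\varepsilon^{-2}\log n\le p\le n,\\ np\log\big(2+\frac{\log n}{\varepsilon^2p}\big),&\log n\le p\le\varepsilon^{-2}\log n.\end{cases}$$

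Take $p=\lceil\varepsilon^{-2}\log n\rceil$. This is at most $n$, because a small $\varepsilon_0$ forces $n$ to be large. For $u$ in the unit ball of $\mathbb R^p$, put

$$\bar u=\big(u,\sqrt{1-|u|^2}\big),\qquad x_u=\big(\sqrt{1-1/(2r)},\ \bar u/\sqrt{2r}\big).$$

Then $\langle x_u,x_v\rangle^r=\big(1-\frac{1-\langle\bar u,\bar v\rangle}{2r}\big)^r$. As a function of $\langle\bar u,\bar v\rangle\in[-1,1]$, this has derivative at least $1/(2e)$.

Suppose that $E$ features always suffice. We may assume $E\le\varepsilon^{-2}\log n$. Put $E'=\max(E,\lceil\log n\rceil)$. Given $n$ points $u$, store a sketch of the halved feature vectors of the $x_u$, and store the last coordinate of each $\bar u$ to accuracy $\varepsilon$. This determines the original inner products and squared distances to within $100\varepsilon$. Hence

$$n\varepsilon^{-2}\log n\lesssim f(n,p,100\varepsilon)\lesssim nE'\log\Big(2+\frac{\log n}{\varepsilon^2E'}\Big)+n\log\frac1\varepsilon.$$

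The last term is at most $nE'$, so $E'\gtrsim\varepsilon^{-2}\log n$. For small $\varepsilon_0$ this forces $E'=E$. $\square$

On the sphere, the order $d\log r$ is necessary at constant accuracy, for $d\ge2$ and $r$ above a constant. A packing gives $(cr)^{(d-1)/2}$ points with pairwise $|\langle x,y\rangle|^r\le1/2$. At error $1/8$, their feature vectors lie in the ball of radius $2$ and are $1/\sqrt2$-separated. Comparing volumes gives $E\gtrsim d\log r$.

## 5 Conclusions and Future Work

An up/down projection with clipping and normalization satisfies the error bound of a dense Gaussian projection of the exact polynomial feature space. It does so on every set and at every degree, in time near-linear in the input and output dimensions.

The result is asymptotic. The logarithmic factors in the cost are large, and earlier maps may be faster at low degree on small data sets. The map is also not guaranteed to be unbiased. It remains open whether (2) can be attained in $O((d+E)\log(d+E))$ operations, and whether $\varepsilon^{-2}d\log r$ is the correct joint dependence on accuracy and degree for the sphere.
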